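# The Exact Computational Limit of Predictions in Online Non-convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online optimization with non-convex hitting costs, movement costs, and a window of $w$ predictions. Lin, Goel, and Wierman showed that an order of growth condition allows a competitive ratio of $1+O(1/w)$, provided that the learner can solve non-convex programs exactly. We ask: *how much of this guarantee survives if the learner must run in polynomial time?* For squared Euclidean movement and $\alpha$-weakly convex hitting costs with growth constant $\lambda$, the answer is an explicit constant $\rho(\alpha,\lambda)>1$. Beating $\rho$ is NP-hard and takes exponentially many oracle queries, even for a learner that sees the whole future and is given a global minimizer of every hitting cost. Conversely, a deterministic polynomial-time algorithm is $(\rho+O(1/w))$-competitive. For every other power $p\ge1$ of the Euclidean distance, predictions have no worst-case value to an efficient learner: for any $\alpha>0$, moving to the current minimizer is exactly optimal.

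## 1 Introduction

In online optimization with movement costs, a learner chooses points $x_1,\dots,x_T$ and pays $f_t(x_t)+c(x_t,x_{t-1})$ in round $t$. A good choice depends on costs that have not yet arrived. Much of the literature therefore lets the learner see the next $w$ hitting costs and studies how the competitive ratio improves with $w$.

Lin, Goel, and Wierman [14] extended this theory beyond convexity. They assume that $f_t$ grows away from a minimizer $v_t$ at least as fast as the movement cost, and that $c$ satisfies an approximate triangle inequality. Their algorithm, Synchronized Fixed Horizon Control (SFHC), follows cheapest paths between minimizers $w$ rounds apart. Its randomized version is $(1+O(1/w))$-competitive. For its deterministic version they prove a ratio of $(1+\alpha/\lambda)(1+O(1/w))$, where $\alpha$ measures non-convexity and $\lambda$ measures growth. This second bound does not tend to $1$, and it is proved only for squared Euclidean movement.

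Both guarantees assume that each cheapest path, which is the solution of a non-convex program, can be found exactly. Section 6 of [14] leaves the effect of inexact solvers to future work. The hypotheses give some reason for optimism, since they confine good trajectories to a neighborhood of the minimizers. This leads to our question: *what is the best competitive ratio that predictions can give an efficient learner?*

### Contributions of this paper

We determine this ratio exactly in the limit of large $w$. We do so both under the growth condition of [14] and under the stronger quadratic growth condition used in later work [9, 20, 21].

For squared movement, we identify a threshold $\rho\in(1,1+\frac{\alpha}{2\lambda})$, defined in (3) below. No efficient learner beats $\rho$, however many predictions it has (Theorem 1). The statement holds as an NP-hardness result and as an unconditional bound on oracle queries. We then give a deterministic algorithm that solves only convex programs and is $(\rho+O(1/w))$-competitive (Theorem 2). So the constant $1+\alpha/\lambda$ of [14] can be lowered to $\rho$ in polynomial time, and no further. The table shows the values for $\alpha=2$ and $\lambda=1$ as $w\to\infty$.

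| | Growth as in [14] | Quadratic growth |
|---|---|---|
| Greedy rule $x_t=v_t$ | $2+\sqrt3$ | $3$ |
| Bound for Deterministic SFHC, exact solver [14] | $3$ | $3$ |
| **Best efficient algorithm (this paper)** | $5/3$ | $\sqrt2$ |
| Randomized SFHC, exact solver [14] | $1$ | $1$ |

For movement cost $\frac12\|x-x'\|^p$ with $p\ne2$, no efficient learner beats the greedy rule (Theorem 3). For efficient learners, the restriction to squared movement in [14] is therefore necessary among powers of the distance.

### Related literature

Predictions have been studied mainly for convex costs. Ratios of $1+O(1/w)$ go back to [13], and exponential decay in $w$ is possible under strong convexity [12]. Without predictions, the optimal ratio for squared movement is known for strongly convex costs [7] and for convex costs with quadratic growth [9]. Computation is no obstacle in these settings.

For non-convex costs, Zhang et al. [20, 21] sharpened the analysis of the greedy rule in [14]. They leave open whether it can be beaten under quadratic growth, or under polyhedral growth with small slope. Our results show that no efficient algorithm beats it in either case, even with unlimited predictions. Rutten et al. [17] treat non-convex costs with untrusted advice. We know of no earlier computational lower bound for the model of [14].

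Our reduction starts from the known difficulty of finding a long vector in a convex set. NP-hardness of approximation for this problem is due to Brieden [3], following the work of Bellare and Rogaway on quadratic programming [2]. Its oracle version is the classical argument of hiding a spherical cap [4, 15]. We include short proofs of the forms we need. The new part is the family of hitting costs that turns this difficulty into a sharp constant. Hiding a good solution inside an instance that looks symmetric is also the idea behind symmetry gaps in submodular optimization [19].

Our algorithm adds a quadratic centered at $v_t$, as Regularized Online Balanced Descent does [7]. It also uses points on the segment between a decision and $v_t$, which appear in the convex analysis of [9]. Its derandomization is a variant of the shifting technique [10].

## 2 Problem Formulation

An instance consists of $x_0\in\mathbb R^d$ and hitting costs $f_1,\dots,f_T:\mathbb R^d\to\mathbb R_{\ge0}$. For a fixed $p\ge1$, a trajectory costs
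$$\mathrm{cost}(x)=\sum_{t=1}^T f_t(x_t)+\tfrac12\|x_t-x_{t-1}\|^p ,$$
where the norm is Euclidean. The learner knows $T$ and chooses $x_t$ with access to $f_1,\dots,f_{t+w-1}$. It is *$R$-competitive* if $\mathbb E\,\mathrm{cost}(ALG)\le R\cdot\mathrm{cost}(OPT)+K$ on every instance, for a constant $K$ independent of the instance. Allowing $K$ strengthens our lower bounds. Our algorithms use it only to absorb numerical error.

**Hitting costs.** Fix rational parameters $p\ge 1$ and $\alpha,\lambda>0$, and fix $\gamma\in\{0,1\}$. The class $\mathcal F(p,\alpha,\lambda,\gamma)$ consists of the instances in which each $f_t$ has a designated global minimizer $v_t$ and satisfies two conditions.

- **Weak convexity.** The function $f_t(x)+\frac\alpha2\|x\|^2$ is convex.
- **Growth.** For all $x$, $f_t(x)\ge\gamma f_t(v_t)+\lambda\|x-v_t\|^p$.

The first condition is the convexifiability assumption of [14, Lemma 3]. With $\gamma=0$, the second is Condition I of [14]. With $\gamma=1$, it is polyhedral growth for $p=1$ and quadratic growth for $p=2$. Condition II of [14] holds with $\eta=2^{p-1}$. For both values of $\gamma$,
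$$f_t(x)\ge\lambda\|x-v_t\|^p,\qquad f_t(v_t)\le f_t(x)-\gamma\lambda\|x-v_t\|^p. \tag{1}$$
We set $v_0=x_0$.

**Computation.** When $f_t$ enters the window, the learner receives $v_t$ and an oracle that evaluates $f_t$ at rational points to any requested accuracy. It also knows an integer $L$ such that $x_0$ and all $v_t$ have encoding length at most $L$, and $f_t(x)\le2^L(1+\|x\|)^L$. A learner is *efficient* if it runs in time polynomial in $d$, $T$ and $L$. In our NP-hardness results, the oracle is itself an explicit polynomial-time program.

For query lower bounds, we allow unlimited computation and any *local* oracle. This means that two functions that agree near $x$ produce the same answer at $x$. Values, subdifferentials and higher derivatives are all local.

**The threshold.** Write $\{Q\}$ for the fractional part of $Q$. For $a,a'\in[0,1]$ and $Q\in[0,2]$, define
$$\begin{aligned}\phi(a,a')&=\frac{(a+a')^2}2+\frac\alpha4\big(a(1-a)+a'(1-a')\big),\\ \psi(Q)&=\frac{Q^2}2+\frac{\min(\alpha,2)}4\{Q\}(1-\{Q\}).\end{aligned} \tag{2}$$
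Both our bounds rest on the following lemma. The lower bound uses part (b), and the algorithm uses part (c).

**Lemma 1.**

(a) *The function $\psi$ is convex and strictly increasing, and $\psi(0)=0$.*

(b) *For all $a,a'\in[0,1]$, we have $\phi(a,a')\ge\psi(a+a')$.*

(c) *For each $q\in[0,2]$ there is an exchangeable random pair $(S,S')\in[0,1]^2$, taking at most four values, with $\mathbb ES=q/2$ and $\mathbb E\phi(S,S')=\psi(q)$.*

*Proof.* On $(0,1)$ and $(1,2)$ we have $\psi''=1-\min(\alpha,2)/2\ge0$. The derivative is positive at $0$ and jumps upward at $1$. This proves (a).

Fix $Q=a+a'$. The concave function $a(1-a)+a'(1-a')$ is smallest at the two orderings of the pair
$$\big(\min(Q,1),\ \max(Q-1,0)\big),$$
where it equals $\{Q\}(1-\{Q\})$. This proves (b).

For (c) with $\alpha\le2$, take a uniformly random ordering of this pair with $Q=q$. For $\alpha>2$, first draw $Q\in\{\lfloor q\rfloor,\lceil q\rceil\}$ with mean $q$, and then do the same. In that case $\mathbb E\phi=\frac12\mathbb EQ^2=\frac12q^2+\frac12\{q\}(1-\{q\})=\psi(q)$. ∎

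From now on, $(q,r)\in(0,2)\times(0,\infty)$ denotes the solution of
$$\boxed{\ \psi(q)+\frac{q^2}{2r}\;=\;\frac\alpha2\Big(1-\frac q2\Big)\;=\;\lambda\Big(r+\frac{\gamma q}2\Big),\qquad \rho:=1+r.\ } \tag{3}$$
To see that there is exactly one solution, let $q_0\in(0,2)$ solve $\psi(q_0)=\frac\alpha2(1-\frac{q_0}2)$. The first equation forces $q<q_0$, and it makes $r$ a continuous function of $q$ that increases from $0$ to $\infty$ on $(0,q_0)$. The second makes $r$ a decreasing affine function of $q$ with value $\frac\alpha{2\lambda}$ at $0$. The two graphs cross once, and $1<\rho<1+\frac\alpha{2\lambda}$.

## 3 The limits of efficient learners

Our main result is that $\rho$ cannot be beaten.

**Theorem 1.** *Let $R<\rho$. The following hold on $\mathcal F(2,\alpha,\lambda,\gamma)$, even if all hitting costs and their minimizers are available before the first round.*

(i) *No efficient deterministic learner is $R$-competitive unless $\mathsf P=\mathsf{NP}$. No efficient randomized learner is $R$-competitive unless $\mathsf{RP}=\mathsf{NP}$.*

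(ii) *Every $R$-competitive learner with a local oracle, randomized or not, makes $e^{\Omega(d)}$ queries in the worst case.*

The difficulty does not lie in minimizing any one hitting cost, since the minimizers are given. When $\alpha\le1$, even the one-round problem $\min_x f_t(x)+\frac12\|x-x_{t-1}\|^2$ is convex.

The construction works as follows. The minimizers alternate between two points on a line, so following them is expensive. The offline player stays nearer the middle, at a fixed offset $u$ orthogonal to the line, where the hitting costs are low. Finding $u$ is hard. A learner that fails to find it faces a one-dimensional problem whose value we can compute. We describe the construction for general $p$, since Section 5 uses it again.

### 3.1 The hard instances

Fix $A>0$, $m\ge0$ and $U>0$, and put
$$H=\lambda(1+U)^{p/2},\qquad b=(1-\gamma)H,\qquad \mu=\gamma H+\tfrac12AU,$$
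$$g(s)=\mu(1-s)+\tfrac A2s(1-s),\qquad \ell=\tfrac p2(2m+2)^{p-1},\qquad B=\mu+A+2\ell .$$
Write points as $x=(\xi,y)\in\mathbb R\times\mathbb R^n$. Let $x_0=0$ and $v_t=((-1)^t(m+1),0)$. In round $t$ we use the coordinate $s=(-1)^t\xi-m$, so that $\|x-v_t\|^2=(1-s)^2+\|y\|^2$. Let $\delta=\operatorname{dist}(s,[0,1])$.

For a compact convex set $P\subseteq\mathbb R^n$ containing $0$, the instance $\mathcal I(P)$ has hitting costs
$$f_t(x)=\max\Big\{b,\ \lambda\|x-v_t\|^p,\ b+g(s)-\tfrac A2\|y\|^2\Big\}+A\operatorname{dist}(y,P)^2+B(\delta+\delta^2). \tag{4}$$
We will compare two costs per round:
$$W=H+\tfrac12(2m)^p,\qquad V=b+\min_{a,a'\in[0,1]}\tfrac12\Big(g(a)+g(a')+(2m+a+a')^p\Big). \tag{5}$$
The first is attainable when $P$ contains a long vector. The second is essentially unavoidable when it does not.

**Lemma 2.** *The instance $\mathcal I(P)$ belongs to $\mathcal F(p,A,\lambda,\gamma)$. If $P$ contains a vector $u$ with $\|u\|^2=U$, then $\mathrm{cost}(OPT)\le TW+\frac12(m^2+U)^{p/2}$.*

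*Proof.* The first two functions in the maximum are convex, and the third is a quadratic with Hessian $-AI$. The maximum therefore becomes convex after adding $\frac A2\|x\|^2$. The other terms of (4) are convex and nonnegative.

We have $f_t\ge b=f_t(v_t)$, so $v_t$ is a global minimizer. Also $f_t(x)\ge\lambda\|x-v_t\|^p$ and $\gamma b=0$, which gives the growth condition.

Consider the trajectory $x_t=((-1)^tm,u)$, which has $s=0$ in every round. The three terms in the maximum equal $b$, $H$ and $b+\mu-\frac12AU=H$, and both penalties vanish. Hence $f_t(x_t)=H$. The first move costs $\frac12(m^2+U)^{p/2}$, and each later move costs $\frac12(2m)^p$. ∎

**Lemma 3.** *If every vector in $P$ has norm at most $\varepsilon$, then every trajectory in $\mathcal I(P)$ costs at least $(T-1)V-TA\varepsilon^2$.*

*Proof.* Let $s_t,y_t,\delta_t$ be the values of $s,y,\delta$ at $x_t$. Let $a_t$ be the point of $[0,1]$ nearest to $s_t$.

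We have $\|y_t\|^2\le2\operatorname{dist}(y_t,P)^2+2\varepsilon^2$. Since $|g'|\le\mu+\frac A2$ on $[0,1]$ and $g''=-A$, we also have
$$g(s_t)\ge g(a_t)-(\mu+\tfrac A2)\delta_t-\tfrac A2\delta_t^2 .$$
Using the third term of the maximum in (4), we obtain
$$f_t(x_t)\ge b+g(a_t)+2\ell\delta_t-A\varepsilon^2. \tag{6}$$

For $t\ge2$, the first coordinate moves by $|2m+s_t+s_{t-1}|$. The convex function $\frac12|\cdot|^p$ has subgradients of size at most $\ell$ on $[0,2m+2]$. Hence
$$\tfrac12\|x_t-x_{t-1}\|^p\ge\tfrac12(2m+a_t+a_{t-1})^p-\ell(\delta_t+\delta_{t-1}). \tag{7}$$

Sum (6) and (7) over $t$. Each $\delta_t$ has a nonnegative total coefficient. As $b$ and all $g(a_t)$ are nonnegative, the cost is at least
$$\sum_{t=2}^T\Big[b+\tfrac12\big(g(a_t)+g(a_{t-1})+(2m+a_t+a_{t-1})^p\big)\Big]-TA\varepsilon^2 .$$
Each bracket is at least $V$. ∎

A learner with ratio below $V/W$ can therefore tell whether $P$ contains a long vector. This gives the next proposition, which we prove in Appendix A.

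**Proposition 1.** *Let $A>0$ be rational, $m\ge0$ and $U>0$. For every $R<V/W$, statements (i) and (ii) of Theorem 1 hold on $\mathcal F(p,A,\lambda,\gamma)$.*

### 3.2 Choosing the parameters

*Proof of Theorem 1.* Take $p=2$ and $A=\alpha$. By Proposition 1, it suffices to find $m$ and $U$ with $V\ge\rho W$.

Let $\kappa$ be a subgradient of $\psi$ at $q$, and set $m=q/(2r)$. We choose $U$ so that $\mu=2\kappa+4m$. Since $\mu=\gamma\lambda+(\gamma\lambda+\frac\alpha2)U$, a solution $U>0$ exists if $2\kappa+4m>\gamma\lambda$. Convexity and $\psi(0)=0$ give $q\kappa\ge\psi(q)$. By (3),
$$q(2\kappa+4m)\ge2\psi(q)+\frac{q^2}r=2\lambda r+\gamma\lambda q>\gamma\lambda q,$$
as required.

Let $a,a'\in[0,1]$ and $Q=a+a'$. By Lemma 1(b) and the choice of $\kappa$,
$$\begin{aligned}
\tfrac12\big(g(a)+g(a')+(2m+Q)^2\big)&=\mu+2m^2+\phi(a,a')-\kappa Q\\
&\ge\mu+2m^2+\psi(Q)-\kappa Q\\
&\ge\mu+2m^2+\psi(q)-\kappa q\\
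&=\mu(1-\tfrac q2)+\psi(q)+2mq+2m^2 .
\end{aligned}$$
The choice of $m$ gives $2mq=\frac{q^2}{2r}+2rm^2$. The first equation in (3) now yields
$$V\ge b+(\mu+\tfrac\alpha2)(1-\tfrac q2)+2\rho m^2 .$$
Substitute $b=(1-\gamma)\lambda(1+U)$ and $\mu+\frac\alpha2=(\gamma\lambda+\frac\alpha2)(1+U)$. By the second equation in (3),
$$b+(\mu+\tfrac\alpha2)(1-\tfrac q2)=(1+U)\Big(\lambda-\tfrac{\gamma\lambda q}2+\tfrac\alpha2(1-\tfrac q2)\Big)=(1+U)\lambda(1+r)=\rho H .$$
Therefore $V\ge\rho(H+2m^2)=\rho W$. ∎

## 4 Can the threshold be reached?

We now show that the constant in Theorem 1 is exact. The algorithm replaces each hitting cost by a convex lower bound and runs SFHC on the resulting instance. It then moves each decision part of the way toward the current minimizer, using two fractions in alternation.

### 4.1 Relaxed SFHC

We first recall Deterministic SFHC with window $k\ge2$. For each residue modulo $k$, it computes the cheapest trajectory that visits $v_t$ at all times $t$ with that residue. This problem splits into windows of at most $k$ rounds. The algorithm plays the average of the $k$ trajectories. We use the following case of its guarantee.

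**Fact** ([14, Lemma 2 and Theorem 2], with $\eta=2$). *Let $p=2$. Suppose the hitting costs $h_t$ are convex, are minimized at $v_t$, and satisfy $h_t(z)\ge\lambda'\|z-v_t\|^2$. Let $\Lambda=\max(1,1/\lambda')$. Then the mean cost of the $k$ trajectories, and hence the cost of their average, is at most $1+2\Lambda/k$ times the optimum.*

Let $(S,S')$ be the pair from Lemma 1(c) for the value $q$ in (3). Define
$$\tilde f_t(x)=f_t(x)+\tfrac\alpha2\|x-v_t\|^2,\qquad h_t(z)=\frac1\rho\,\mathbb E\,\tilde f_t\big(z-S(z-v_t)\big). \tag{8}$$
Set $\lambda'=(\lambda+\frac\alpha2)\,\mathbb E(1-S)^2/\rho$ and $\Lambda=\max(1,1/\lambda')$. We have $\lambda'>0$ because $q<2$.

> **Algorithm 1: Relaxed SFHC.**
>
> 1. Draw $(S,S')$ once. Put $s_t=S$ for odd $t$ and $s_t=S'$ for even $t$.
> 2. Run Deterministic SFHC with window $w$ on the costs $h_t$, and let $z_t$ be its decision.
> 3. Play $x_t=z_t-s_t(z_t-v_t)$.

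The functions $h_t$ are defined by an expectation, so $z$ does not depend on the draw in step 1.

**Theorem 2.** *The following hold on $\mathcal F(2,\alpha,\lambda,\gamma)$.*

(i) *For $w\ge2$, Relaxed SFHC is $\rho\,(1+2\Lambda/w)$-competitive.*

(ii) *For $w\ge6$ and $k=\lfloor w/3\rfloor$, a deterministic variant is $(\rho+3\Lambda/k)(1+2\Lambda/k)$-competitive.*

*Both algorithms run in time polynomial in $d$, $T$, $L$ and $w$.*

### 4.2 Analysis

Write $\widehat C(z)=\sum_t h_t(z_t)+\frac12\|z_t-z_{t-1}\|^2$, with $z_0=x_0$. The first lemma shows that $\widehat C$ is a convex relaxation of the true cost. The second shows that step 3 loses a factor of at most $\rho$. Each uses one of the two equations in (3).

**Lemma 4.** *Each $h_t$ is convex, is minimized at $v_t$, and satisfies $\lambda'\|z-v_t\|^2\le h_t(z)\le f_t(z)$.*

*Proof.* The function $\tilde f_t$ is convex, is minimized at $v_t$, and is at least $(\lambda+\frac\alpha2)\|x-v_t\|^2$. This gives every claim except the upper bound. For that, let $e=z-v_t$. By convexity, (1) and (3),
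$$\begin{aligned}
\rho h_t(z)&\le(1-\tfrac q2)\tilde f_t(z)+\tfrac q2f_t(v_t)\\
&\le f_t(z)+\Big(\tfrac\alpha2(1-\tfrac q2)-\tfrac{\gamma\lambda q}2\Big)\|e\|^2\\
&=f_t(z)+r\lambda\|e\|^2\ \le\ \rho f_t(z).\qquad∎
\end{aligned}$$

**Lemma 5.** *For any fixed trajectory $z$, the trajectory $x_t=z_t-s_t(z_t-v_t)$ satisfies $\mathbb E\,\mathrm{cost}(x)\le\rho\,\widehat C(z)$.*

*Proof.* Let $e_t=z_t-v_t$, so that $e_0=0$, and let $\Delta_t=z_t-z_{t-1}$. By (8),
$$\mathbb Ef_t(x_t)=\rho h_t(z_t)-\tfrac\alpha2\,\mathbb E(1-S)^2\,\|e_t\|^2. \tag{9}$$
The expected movement cost in round $t$ is
$$\tfrac12\|\Delta_t\|^2-\tfrac q2\langle\Delta_t,e_t-e_{t-1}\rangle+\tfrac12\mathbb E\|s_te_t-s_{t-1}e_{t-1}\|^2 .$$
The middle term is at most
$$\tfrac r2\|\Delta_t\|^2+\tfrac{q^2}{8r}\|e_t-e_{t-1}\|^2\le\tfrac r2\|\Delta_t\|^2+\tfrac{q^2}{4r}\big(\|e_t\|^2+\|e_{t-1}\|^2\big).$$
For the last term, the Cauchy–Schwarz inequality gives
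$$\|s_te_t-s_{t-1}e_{t-1}\|^2\le(s_t+s_{t-1})\big(s_t\|e_t\|^2+s_{t-1}\|e_{t-1}\|^2\big).$$
By exchangeability, $\mathbb E[(S+S')S]=\mathbb E[(S+S')S']=\frac12\mathbb E(S+S')^2$. Therefore
$$\mathbb E\,\tfrac12\|x_t-x_{t-1}\|^2\le\tfrac\rho2\|\Delta_t\|^2+\Big(\tfrac{q^2}{4r}+\tfrac14\mathbb E(S+S')^2\Big)\big(\|e_t\|^2+\|e_{t-1}\|^2\big). \tag{10}$$

Sum (9) and (10) over $t$, and use $(1-S)^2=(1-S)-S(1-S)$. The total coefficient of each $\|e_t\|^2$ is at most
$$\frac{q^2}{2r}+\frac12\mathbb E(S+S')^2-\frac\alpha2\mathbb E(1-S)^2=\frac{q^2}{2r}+\mathbb E\phi(S,S')-\frac\alpha2\Big(1-\frac q2\Big).$$
This is zero by Lemma 1(c) and (3). The remaining terms sum to $\rho\,\widehat C(z)$. ∎

*Proof of Theorem 2.* We assume exact convex minimization here and treat numerical error and running time in Appendix B. Lemma 4 gives $\min\widehat C\le\mathrm{cost}(OPT)$. By the Fact, SFHC with window $k$ on the costs $h_t$ produces a trajectory with
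$$\widehat C(z)\le(1+2\Lambda/k)\,\mathrm{cost}(OPT). \tag{11}$$
Taking $k=w$ and applying Lemma 5 proves (i).

For (ii), compute $z$ with window $k=\lfloor w/3\rfloor$. In round $t$ the learner then knows $z_1,\dots,z_{t+2k}$. Define
$$J_\tau=\tfrac32\big(\|\Delta_{\tau+1}\|^2+\|e_\tau\|^2+\|e_{\tau+1}\|^2\big)\quad\text{for }1\le\tau<T,$$
and $J_\tau=0$ for $\tau\ge T$. For any $s_\tau,s_{\tau+1}\in[0,1]$, the move from $x_\tau$ to $x_{\tau+1}$ costs at most $J_\tau$. By Lemma 4, $\sum_\tau J_\tau\le3\Lambda\,\widehat C(z)$.

The learner divides time into blocks $(\tau_i,\tau_{i+1}]$, starting from $\tau_0=0$ and truncating the last block at $T$. In round $\tau_i+1$ it makes two choices.

1. It picks $\tau_{i+1}\in(\tau_i+k,\tau_i+2k]$ with the smallest value of $J$.
2. Among the at most four values of $(S,S')$, it picks the one for which step 3 gives the smallest cost within the block. This cost consists of the hitting costs and the moves inside the block. In the first block it also includes the move from $x_0$.

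Both choices use only $z_1,\dots,z_{\tau_i+2k+1}$ and hitting costs that are already visible.

In each block, the chosen value costs no more than a random one does in expectation. By Lemma 5, the costs within blocks sum to at most $\rho\,\widehat C(z)$. The intervals $(\tau_i+k,\tau_i+2k]$ contain $k$ integers each, and they are disjoint because $\tau_{i+1}>\tau_i+k$. So the moves between blocks cost at most $\frac1k\sum_\tau J_\tau\le\frac{3\Lambda}k\widehat C(z)$. Combining these bounds with (11) proves (ii). ∎

## 5 Other movement costs

When $p=2$, the threshold tends to $1$ as $\alpha\to0$. For other powers it does not depend on $\alpha$ at all. Define
$$G_p=\sup_{m\ge0}\ \frac{(1-\gamma)\lambda+\frac12(2m+2)^p}{\lambda+\frac12(2m)^p}. \tag{12}$$
The quotient tends to $1$ as $m\to\infty$, so $1\le G_p<\infty$.

**Theorem 3.** *For every $p\ge1$, the greedy rule $x_t=v_t$ is $G_p$-competitive. If $p\ne2$, then for every $\alpha>0$ and every $R<G_p$, statements (i) and (ii) of Theorem 1 hold on $\mathcal F(p,\alpha,\lambda,\gamma)$.*

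For $p=1$ and $\gamma=0$, we get $G_1=1+1/\lambda$, which is the bound of [14] for $w=1$. With convex costs, predictions reduce it to $1+1/(\lambda w)$ in polynomial time. Under any positive amount of non-convexity, no efficient learner reduces it at all.

For $\gamma=1$, we get $G_1=\max(1,1/\lambda)$ and $G_2=1+2/\lambda$. These are the greedy bounds of [20, 21] in our normalization.

The greedy ratio is also the limit of $\rho$ as $\alpha\to\infty$. Indeed, (3) gives $\lambda r\le2+2/r$, so $r$ stays bounded and $q\to2$. The limiting value of $r$ solves $2+2/r=\lambda(r+\gamma)$, and maximizing (12) shows that this solution is $G_2-1$. Thus, if no weak convexity is assumed, the greedy rule is optimal among efficient learners for $p=2$ as well.

*Proof of Theorem 3.* Let $x^*$ be an optimal trajectory, and put
$$F=\sum_tf_t(x_t^*),\qquad D^p=\sum_t\|x_t^*-v_t\|^p,\qquad M^p=\sum_t\|x_t^*-x_{t-1}^*\|^p .$$
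By Minkowski's inequality, the greedy rule pays at most $\frac12(M+2D)^p$ for movement. By (1), its hitting cost is at most $F-\gamma\lambda D^p$, and $F\ge\lambda D^p$. Its total cost is therefore at most
$$\begin{aligned}(F-\lambda D^p)+(1-\gamma)\lambda D^p+\tfrac12(M+2D)^p&\le(F-\lambda D^p)+G_p\big(\lambda D^p+\tfrac12M^p\big)\\&\le G_p\,\mathrm{cost}(OPT).\end{aligned}$$
The first inequality is (12) with $m=M/(2D)$, and it is immediate when $D=0$.

Now let $R<G_p$. Choose $m$ for which the quotient in (12) exceeds $R$. In the construction of Section 3.1, choose $U>0$ so small that $b+\frac12(2m+2)^p>RW$. Then choose a rational $A$ so large that $\mu\ge2\ell$. For $a,a'\in[0,1]$,
$$\tfrac12\big(g(a)+g(a')\big)\ge\ell(2-a-a'),\qquad \tfrac12(2m+a+a')^p\ge\tfrac12(2m+2)^p-\ell(2-a-a').$$
Hence $V\ge b+\frac12(2m+2)^p>RW$, and Proposition 1 applies on $\mathcal F(p,A,\lambda,\gamma)$.

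Finally, replace $f_t(x)$ by $\beta^pf_t(x/\beta)$ and $v_t$ by $\beta v_t$. This multiplies the costs of corresponding trajectories by $\beta^p$ and preserves the growth condition. It changes the weak convexity parameter to $A\beta^{p-2}$. Since $p\ne2$, some rational $\beta>0$ makes this at most $\alpha$. ∎

## 6 Concluding Remarks

Under the conditions of [14], enough predictions remove the cost of not knowing the future. A computational cost remains, and we have determined it for every power $p\ge1$ of the Euclidean distance. It equals $\rho$ for squared movement and the greedy ratio otherwise.

Several questions are open. We have not shown that the $O(1/w)$ term in Theorem 2 is optimal, so the best efficient ratio for squared movement and a fixed window is unknown. Our lower bounds need growing dimension and use nonsmooth hitting costs, and a two-sided bound on curvature may lead to a smaller threshold. It would also be useful to identify structured non-convex costs, for instance in power flow, for which efficient learners can approach a ratio of $1$.

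## A Proof of Proposition 1

We need the following form of the hardness of norm maximization (cf. [2, 3]).

**Lemma 6.** *For every $\nu\in(0,1)$, the following problem is NP-hard. Given a polytope $P\ni0$ described by rational linear inequalities, distinguish the case where $P$ contains a unit vector from the case where $\|y\|^2\le\nu$ for all $y\in P$.*

*Proof.* A Label Cover instance is a bipartite graph with edge set $E$, alphabets $\Sigma$ and $\Sigma'$ for the two sides, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labeling satisfies $e$ if $\pi_e$ sends the left label to the right label. For suitable constant alphabets, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most $\nu|E|$ edges [1, 6, 16]. By repeating every edge $|E|$ times, we may assume that $|E|$ is a perfect square.

For $y_e\in\mathbb R^\Sigma$, define $\pi_ey_e\in\mathbb R^{\Sigma'}$ by summing over the fibers of $\pi_e$. Let $P'$ consist of all $y=(y_e)_{e\in E}$ such that:

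- each $y_e$ is nonnegative, with entries summing to at most $1$;
- $y_e=y_{e'}$ whenever $e$ and $e'$ share their left endpoint;
- $\pi_ey_e=\pi_{e'}y_{e'}$ whenever they share their right endpoint.

Then $0\in P'$. The indicator vector of a satisfying labeling lies in $P'$ and has squared norm $|E|$.

Conversely, given $y\in P'$, label the vertices independently. Use the probabilities $y_e$ on the left and $\pi_ey_e$ on the right, and assign any leftover probability arbitrarily. Edge $e$ is satisfied with probability at least
$$\sum_{\sigma\in\Sigma}y_e(\sigma)\,(\pi_ey_e)(\pi_e(\sigma))\ge\|y_e\|^2 .$$
So some labeling satisfies at least $\|y\|^2$ edges. Take $P=P'/\sqrt{|E|}$. ∎

*Proof of Proposition 1.* The quotient $V/W$ is continuous in $(m,U)$, so we may assume that $m$ and $\sqrt U$ are rational. Suppose a learner is $R$-competitive with additive constant $K$. We may assume $R,K\ge0$. Choose $\varepsilon\in(0,\sqrt U)$ with $A\varepsilon^2<V-RW$. Then choose a constant $T$ so large that
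$$C_1:=R\Big(TW+\tfrac12(m^2+U)^{p/2}\Big)+K\ <\ C_2:=(T-1)V-TA\varepsilon^2 .$$
If $P$ contains a vector of norm $\sqrt U$, the learner's expected cost on $\mathcal I(P)$ is at most $C_1$, by Lemma 2. If $P$ lies in the ball of radius $\varepsilon$, every trajectory costs at least $C_2$, by Lemma 3.

**(i)** Apply Lemma 6 with $\nu=\varepsilon^2/U$, and scale the polytope by $\sqrt U$. The quantity $\operatorname{dist}(y,P)^2$ is computable in polynomial time [5]. So (4) can be evaluated to any accuracy in polynomial time, and $L$ can be taken polynomial in the input size.

Run the learner on $\mathcal I(P)$ and estimate its cost to within $(C_2-C_1)/4$. Accept if the estimate is below $C_2-(C_2-C_1)/4$. If $P$ lies in the small ball, we never accept. If $P$ contains a long vector, we accept whenever the cost is below $(C_1+C_2)/2$. This always happens for a deterministic learner. For a randomized learner, it happens with probability at least $1-2C_1/(C_1+C_2)$ by Markov's inequality, and this is a positive constant. We conclude that $\mathsf P=\mathsf{NP}$ in the first case and $\mathsf{RP}=\mathsf{NP}$ in the second.

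**(ii)** Let $n=d-1$, and let $P_0\subseteq\mathbb R^n$ be the ball of radius $\varepsilon$ about $0$. Draw $u$ uniformly from $\{\pm\sqrt{U/n}\}^n$, and let $P_u=\operatorname{conv}(P_0\cup\{u\})$. Consider the open set
$$O_u=\{y:\|y\|<\varepsilon\}\cup\{y:\langle y,u\rangle<\varepsilon\|y\|\}.$$
For $y\in O_u$, we have $\operatorname{dist}(y,P_u)=\operatorname{dist}(y,P_0)$. Indeed, both distances vanish if $\|y\|\le\varepsilon$. Otherwise $P_u$ lies in the halfspace $\{y':\langle y',y\rangle\le\varepsilon\|y\|\}$, and both distances equal $\|y\|-\varepsilon$. So the hitting costs of $\mathcal I(P_u)$ and $\mathcal I(P_0)$ agree on $\mathbb R\times O_u$. The two instances also have the same $x_0$ and $v_t$, and admit the same $L$.

By Hoeffding's inequality [11], any fixed $y$ lies outside $O_u$ with probability at most $\exp(-n\varepsilon^2/(2U))$.

Suppose the learner makes at most $N$ queries. Fix its random bits and run it on $\mathcal I(P_0)$. Its queries and decisions form a set of at most $N+T$ points that does not depend on $u$. If all of them lie in $\mathbb R\times O_u$, then the run on $\mathcal I(P_u)$ is identical and has the same cost, which is at least $C_2$. Averaging over $u$ and the random bits gives
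$$C_1\ge\Big(1-(N+T)e^{-n\varepsilon^2/(2U)}\Big)C_2 .$$
Hence $N\ge(1-C_1/C_2)\,e^{n\varepsilon^2/(2U)}-T=e^{\Omega(d)}$. ∎

## B Running time of Relaxed SFHC

A convex function given by an approximate evaluation oracle can be minimized over a ball to additive error $\zeta$ in oracle-polynomial time, with polynomial dependence on $\log(1/\zeta)$ [8, Section 4.3].

Each window program for the costs $h_t$ is convex and has at most $wd$ variables. One evaluation of $h_t$ takes at most four evaluations of $f_t$. Let $Z$ be the value of the window objective at $z_t=v_t$. Then $Z\le w\,2^{\mathrm{poly}(L)}$. By Lemma 4, the optimum lies within distance $\sqrt{Z/\lambda'}$ of that point. So each window can be solved to error $\zeta$ in time polynomial in $d$, $w$, $L$ and $\log(1/\zeta)$.

Each of the averaged trajectories has at most $T$ windows. By convexity, inexact minimization therefore adds at most $T\zeta$ to the right side of (11). Lemma 5 and the block argument apply to every trajectory $z$, so they are unaffected.

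The numbers $q$ and $\rho$ are fixed algebraic constants and can be computed to any precision in polynomial time. All points involved have norm at most $2^{\mathrm{poly}}$, where poly denotes a polynomial in $d,w,L,T$. A convex function that is bounded on a ball is Lipschitz on the concentric ball of half the radius [18, Section 10]. Applying this to $\tilde f_t$ shows that $f_t$ is $2^{\mathrm{poly}}$-Lipschitz on the relevant region. Hence polynomially many bits suffice for the decisions, the sampling probabilities and the comparisons in the block rule. Taking $\zeta$ to be a small constant multiple of $1/T$ makes the total additive error at most $1$.
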